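# SARAH-G: An optimal stochastic recursive gradient algorithm with momentum for making gradients small in convex finite sums

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variance reduction; Momentum; Gradient norm; Oracle complexity; Stochastic optimization

**Abstract**

The stochastic recursive gradient algorithm (SARAH) and its momentum variants are assessed by the gradient norm of their output. For convex finite sums, the known upper and lower complexity bounds under this criterion differ by logarithmic factors, and the nearly optimal methods rely on regularization. This work closes the gap with a direct momentum method, SARAH-G. Suppose that the $n$ components are convex and $L$-smooth, and that the initial objective gap is at most $\Delta$. With $S$ full gradients, $S$ fixed in advance, and $m$ inner steps per full gradient, the last iterate has expected squared gradient norm $O(L\Delta/((m+1)S^2))$. Accuracy $\varepsilon$ therefore costs $O(n+\sqrt{nL\Delta/\varepsilon})$ component gradients. If only the average is convex and the components are smooth in mean square, the cost is $O(n+n^{3/4}\sqrt{L\Delta/\varepsilon})$. The method allows a convex regularizer, and restarts extend it to strongly and weakly convex problems. In unrestricted dimension we prove matching lower bounds for all randomized algorithms. They cover the convex and $\mu$-strongly convex cases with $\mu\le L/4$ and $\varepsilon\le 2^{-14}L\Delta$. In the convex case they also cover every division of the budget between component gradients and at least one full gradient.

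## 1. Introduction

Many learning tasks take the form

$$\min_{w\in\mathbb R^d}P(w)=F(w)+\psi(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

where $f_i$ is the loss on the $i$th example and $\psi$ is a convex regularizer, possibly zero. When $\psi=0$, we seek a point with $\mathbb E\|\nabla F(w)\|^2\le\varepsilon$, starting from a point whose objective gap is at most $\Delta$. Unlike the gap, the gradient norm can be evaluated, which makes it a natural stopping criterion.

For convex $L$-smooth components, three approaches are available.

**Recursive estimation:** SARAH (Nguyen et al., 2017) was designed for this criterion. Its analysis gives a rate of order $m^{-1/2}$ for one inner loop of length $m$. A loopless variant has complexity $O(n+\sqrt nL\Delta/\varepsilon)$ (Li et al., 2020).

**Momentum:** OGM-G (Kim & Fessler, 2021) has the optimal dependence on $\varepsilon$. It uses full gradients only and costs $O(n\sqrt{L\Delta/\varepsilon})$.

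**Regularization:** One can add a small quadratic term and apply Katyusha (Allen-Zhu, 2017, 2018a; Nesterov, 2012). This costs $O((n+\sqrt{nL\Delta/\varepsilon})\log(L\Delta/\varepsilon))$.

Yang (2024) combined the first two ideas in SARAH-M. That work seeks a last-iterate gradient bound in terms of the initial gap, with rate $1/m$ after a single full gradient and with a benefit from momentum. Its Theorem 1 states the bound $2\Delta/((m+1)(\eta-\hat\beta))$, where $\eta$ is the step size and $\hat\beta$ bounds the momentum coefficients. However, the accompanying step size condition keeps $\eta m$ bounded for a fixed mini-batch size below $n$, and the bound deteriorates as $\hat\beta$ grows. It thus remains to determine what recursive estimation and momentum can achieve together.

We answer this question with a different combination of the two, and use no result of Yang (2024). The contributions are as follows.

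(1) We develop SARAH-G. For convex $L$-smooth components, its last iterate after $S$ outer loops satisfies
$$\mathbb E\|\nabla F(x_S)\|^2=O\!\left(\frac{L\Delta}{(m+1)S^2}\right)\qquad\text{for all }S\ge1,\ m\ge0.$$
One full gradient therefore suffices for the rate $1/m$, and momentum makes the dependence on $S$ quadratic. The method needs $L$, $m$ and $S$, but not $\Delta$.

(2) The resulting complexity is $O(n+\sqrt{nL\Delta/\varepsilon})$, with no logarithm in either term. For a convex average of mean-square smooth components it is $O(n+n^{3/4}\sqrt{L\Delta/\varepsilon})$. Both bounds extend to $\psi\neq0$.

(3) We analyze restarts for strongly and weakly convex problems with known modulus. For convex $L$-smooth components and a $\mu$-strongly convex objective, the complexity is
$$O\!\left(n+n\,\frac{\log(1+\sqrt{\mu\Delta/\varepsilon})}{\log(1+\sqrt{n\mu/L})}\right).$$

(4) We prove that the convex and strongly convex bounds are optimal up to absolute constants among all randomized algorithms, in unrestricted dimension, when $\mu\le L/4$ and $\varepsilon\le2^{-14}L\Delta$. For convex problems we also determine the optimal error with $M\ge1$ full gradients and $N\ge0$ component gradients.

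Section 2 discusses earlier work and Section 3 states the assumptions. Sections 4 and 5 present SARAH-G and its restarted version. Section 6 gives the lower bounds and Section 7 concludes. The main proofs are in the appendices.

**Notations:** The norm $\|\cdot\|$ is Euclidean, $[n]=\{1,\dots,n\}$, and $\operatorname{prox}_{\eta\psi}(z)=\arg\min_w\{\psi(w)+\|w-z\|^2/(2\eta)\}$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

## 2. Related work

The closest work is Zhou et al. (2022), which studies gradient minimization for convex finite sums. They note that a lower bound $\Omega(n+\sqrt{nL\Delta/\varepsilon})$ follows from known techniques, and that no direct stochastic method was known to attain the optimal rate in $\varepsilon$. Their nearly optimal method uses adaptive regularization. Lan et al. (2023) removed the logarithm from deterministic regularization by working in stages. A standard finite-sum solver spends at least one pass on each stage, so this reduction does not yield an additive term $O(n)$.

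For the objective gap, VRADA (Song et al., 2020) and RECAPP (Carmon et al., 2022) match known lower bounds up to an additive $n\log\log n$. Driggs et al. (2022) accelerated SARAH with a suboptimal dependence on $n$. Separate budgets for full and component gradients were considered by Mahdavi and Jin (2013) and Jin et al. (2025). Peng et al. (2026) give tight bounds for general nonconvex and Polyak–Łojasiewicz finite sums.

Our method draws on several existing ideas. The outer analysis uses the convexity inequalities behind OGM-G and its proximal versions (Kim & Fessler, 2021; Lee et al., 2021). The inner accuracy condition relaxes the relative error condition of Monteiro and Svaiter (2013) by a Bregman term. That term, and the use of the previous outer iterate as the reference point, come from Carmon et al. (2022). They control errors in function value, and remark that it is unclear how to meet the Monteiro–Svaiter condition without a logarithmic loss. Our inner loop meets the relaxed gradient condition without such a loss.

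The inner loop uses the anchoring of Halpern (1967), which Cai et al. (2024) combined with variance reduction for monotone inclusions. Its estimator mixes SARAH with SVRG (Johnson & Zhang, 2013), in the manner of STORM and related hybrid estimators (Cutkosky & Orabona, 2019; Li et al., 2022; Tran-Dinh et al., 2022).

The lower bounds use the chain of Nesterov (2004), with the flattened links and random rotations of Woodworth and Srebro (2016). Links that are distributed among components or revealed at random appear in Arjevani et al. (2023), Han et al. (2024) and Zhou (2026). Logarithmic denominators for well-conditioned problems go back to Hannah et al. (2018).

## 3. Preliminaries

Throughout, each $f_i$ is differentiable and $\psi$ is proper, closed and convex. The initial point $x_0$ satisfies $P(x_0)-\inf P\le\Delta<\infty$. Define

$$V(v,w)=\frac1n\sum_{i=1}^n\|\nabla f_i(v)-\nabla f_i(w)\|^2,\qquad D(v,w)=F(v)-F(w)-\langle\nabla F(w),v-w\rangle.$$

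We use one of the following two assumptions at a time.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

Applying Theorem 2.1.5 of Nesterov (2004) to each component gives

$$V(v,w)\le2LD(v,w),\qquad V(v,w)\le L\langle\nabla F(v)-\nabla F(w),v-w\rangle.\tag{2}$$

**Assumption 2.** $F$ is convex, and $V(v,w)\le L^2\|v-w\|^2$ for all $v,w$.

Assumption 2 allows nonconvex components and is implied by the hypotheses of Yang (2024). To treat both cases together, we put

$$\alpha=1\ \text{ under Assumption 1},\qquad\alpha=\tfrac12\ \text{ under Assumption 2}.$$

**Definition 1.** Let $\mathcal G(w)=\inf\{\|g\|:g\in\nabla F(w)+\partial\psi(w)\}$. A random point $w$ is $\varepsilon$-accurate if $\mathbb E[\mathcal G(w)^2]\le\varepsilon$.

When $\psi=0$, we have $\mathcal G(w)=\|\nabla F(w)\|$. Complexity is the number of component gradient evaluations, with a full gradient counting as $n$. If $P$ is $\mu$-strongly convex, then

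$$2\mu\,[P(w)-\inf P]\le\mathcal G(w)^2.\tag{3}$$

## 4. SARAH with momentum for the gradient norm

Section 4.1 describes the method and Section 4.2 states its guarantees.

### 4.1. SARAH-G

For a step size $\eta>0$ and an integer $m\ge0$, let

$$T=m+128,\qquad\lambda=\eta T/64.$$

The inner loop takes $m$ steps. Its counter starts at 128, which keeps the mixing weights small.

**Algorithm 1** Inner$(a,y,u)$

**Input:** a reference point $a$ with its gradient $\nabla F(a)$, an anchor $y$, and a momentum vector $u$.

1. Set $G_{128}=\nabla F(a)$ and $z=y-2\eta(G_{128}-u)$.
2. Set $w_{128}=\operatorname{prox}_{2\eta\psi}(z)$ and $q_{128}=(z-w_{128})/(2\eta)$.
3. For $t=128,\dots,T-1$, draw $i\in[n]$ uniformly and independently of the past, and set
$$\begin{aligned}
z&=w_t-\eta(G_t-u)-\tfrac{64}{t}(w_t-y),\\
w_{t+1}&=\operatorname{prox}_{\eta\psi}(z),\qquad q_{t+1}=(z-w_{t+1})/\eta,\\
G_{t+1}&=\nabla f_i(w_{t+1})-\nabla f_i(w_t)+G_t+\tfrac{2}{t+1}\big[\nabla f_i(w_t)-\nabla f_i(a)+\nabla F(a)-G_t\big].
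\end{aligned}$$
4. Return $(w_T,q_T)$.

By the definition of the proximal map, $q_t\in\partial\psi(w_t)$ for every $t$.

**Algorithm 2** SARAH-G

**Input:** $x_0$, $\eta$, $m$, and the number of outer loops $S\ge1$.

1. Set $u_0=0$.
2. For $s=0,\dots,S-1$:
   - set $y_s=x_s-\frac{\lambda(S-s)}2u_s$;
   - set $a_s=x_s$ under Assumption 1, or $a_s=y_s$ under Assumption 2;
   - compute $(x_{s+1},q)=\text{Inner}(a_s,y_s,u_s)$ and $g_{s+1}=\nabla F(x_{s+1})+q$;
   - set $u_{s+1}=\beta_su_s+(1-\beta_s)g_{s+1}$, where $\beta_s=\frac{S-s-1}{S-s+1}$.
3. Return $x_S$.

The step size is required to satisfy

$$\eta\le\frac1{32L}\ \text{ under Assumption 1},\qquad\eta\le\frac1{L\sqrt T}\ \text{ under Assumption 2}.\tag{4}$$

**Remark.** The vectors $g_S$ and $u_S$ are needed only in the analysis. The method therefore uses $S$ full gradients under Assumption 1 and $2S-1$ under Assumption 2. It also uses $3mS$ component gradients, $(m+1)S$ proximal steps and $O(d)$ memory. The first three terms of $G_{t+1}$ form the SARAH update. The bracket makes the estimator forget errors made early in the loop, when the steps are large.

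### 4.2. Convergence analysis for SARAH-G

The first lemma bounds the total weighted decrease of the tilted objectives $P-\langle u_s,\cdot\rangle$. It holds on every sample path.

**Lemma 1.** *Let $P$ be convex. For $0\le s<S$, define*

$$A_s=\frac1{(S-s)(S-s+1)},\qquad Q_s=P(x_s)-P(x_{s+1})+\langle u_s,x_{s+1}-x_s\rangle.$$

*Then $\sum_{s=0}^{S-1}A_sQ_s\le A_0[P(x_0)-P(x_S)]$.*

**Proof.** See Appendix A.1. □

The second lemma is the main step. It shows that one inner loop can replace an exact proximal step of length $\lambda$.

**Lemma 2.** *Fix $x,y,u\in\mathbb R^d$. Suppose that Assumption 1 holds and $a=x$, or that Assumption 2 holds and $a=y$. Let $\eta$ satisfy (4), let $(w,q)$ be the output of Algorithm 1, and put $g=\nabla F(w)+q-u$. Then*

$$\mathbb E\big[\langle g,y-w\rangle+D(x,w)\big]\ge\frac\lambda2\,\mathbb E\|g\|^2+\frac1{4\lambda}\,\mathbb E\|w-y\|^2.$$

**Proof.** See Appendix A.2. □

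**Theorem 1.** *Under Assumption 1 or 2 and condition (4), for all integers $S\ge1$ and $m\ge0$, SARAH-G satisfies*

$$\mathbb E[\mathcal G(x_S)^2]\le\frac{512\,\mathbb E[P(x_0)-P(x_S)]}{\eta\,(m+128)\,S(S+1)}.$$

*In particular, the largest step size allowed by (4) gives*

$$\mathbb E[\mathcal G(x_S)^2]\le\frac{2^{14}L}{(m+128)^\alpha S^2}\,\mathbb E[P(x_0)-P(x_S)].\tag{5}$$

**Proof.** See Appendix A.3. □

With $m=n$, a run costs $O(nS)$. Taking $S=\lceil128\sqrt{L\Delta/(n^\alpha\varepsilon)}\rceil$ in (5) gives the following complexity.

**Corollary 1.** *SARAH-G finds an $\varepsilon$-accurate point with complexity $O(n+\sqrt{nL\Delta/\varepsilon})$ under Assumption 1, and $O(n+n^{3/4}\sqrt{L\Delta/\varepsilon})$ under Assumption 2.*

With a single outer loop, the one full gradient can also be replaced by a sample average.

**Corollary 2.** *Under Assumption 1, let $\sigma_0^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla F(x_0)\|^2$. Run SARAH-G with $S=1$, $m\ge1$ and $\eta=1/(32L)$, replacing $\nabla F(x_0)$ by the average of $m$ independently and uniformly sampled component gradients at $x_0$. The run uses $4m$ component gradients, and*

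$$\mathbb E[\mathcal G(x_1)^2]\le\frac{2^{13}L\Delta+6\sigma_0^2}{m}.$$

**Proof.** See Appendix A.4. □

This bound is independent of $n$. It avoids the logarithmic factors of recursive regularization (Allen-Zhu, 2018a; Foster et al., 2019), but requires smooth convex samples that can be evaluated at several points.

**Remark.** Suppose that Assumption 1 holds, $\psi=0$, and a minimizer lies within distance $R$ of $x_0$. VRADA reaches expected gap $\Delta$ with complexity $O(n\log\log n+R\sqrt{nL/\Delta})$ (Song et al., 2020). Running it with $\Delta=R\sqrt\varepsilon$ and then applying SARAH-G gives an $\varepsilon$-accurate point with complexity $O(n\log\log n+\sqrt{nLR}\,\varepsilon^{-1/4})$.

## 5. Restarted SARAH-G

The right side of (5) contains the decrease that the run actually achieves. This makes restarts effective for both strongly and weakly convex objectives.

### 5.1. R-SARAH-G

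**Algorithm 3** R-SARAH-G

**Input:** $\widetilde w_0=x_0$, a weight $\ell\ge0$, and integers $S,K\ge1$.

For $k=0,\dots,K-1$, run SARAH-G from $\widetilde w_k$ on the components $f_i+\frac\ell2\|\cdot-\widetilde w_k\|^2$ with regularizer $\psi$. Use $S$ outer loops, $m=n$, and the largest step size allowed by (4). Call the output $\widetilde w_{k+1}$.

### 5.2. Convergence analysis for R-SARAH-G

Define

$$\Gamma(\mu)=\frac{\log(1+\sqrt{\mu\Delta/\varepsilon})}{\log(1+\sqrt{n^\alpha\mu/L})}\quad(\mu>0),\qquad\Gamma(0)=\lim_{\mu\to0}\Gamma(\mu)=\sqrt{\frac{L\Delta}{n^\alpha\varepsilon}}.$$

In this notation, the bound of Corollary 1 is $O(n+n\Gamma(0))$.

**Theorem 2.** *Let Assumption 1 or 2 hold, and let $P$ be $\mu$-strongly convex with $\mu>0$. Put $\vartheta=\sqrt{n^\alpha\mu/L}$. With $\ell=0$ and $S=\lceil256(1+1/\vartheta)\rceil$, R-SARAH-G satisfies*

$$\mathbb E[\mathcal G(\widetilde w_K)^2]\le\mu\Delta\,(2+2\vartheta)^{-2K}.$$

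*Using this method when $\varepsilon\le\mu\Delta$, and Corollary 1 otherwise, one obtains an $\varepsilon$-accurate point with complexity $O(n+n\Gamma(\mu))$.*

**Proof.** See Appendix B.1. □

In the next theorem, $F$ need not be convex.

**Theorem 3.** *Suppose that the functions $f_i+\frac\ell2\|\cdot\|^2$ satisfy Assumption 1 or 2 for some $\ell>0$. With $S=\lceil128\sqrt{L/(n^\alpha\ell)}\rceil$, R-SARAH-G satisfies*

$$\frac1K\sum_{k=1}^K\mathbb E[\mathcal G(\widetilde w_k)^2]\le\frac{3\ell\Delta}K.$$

*If $\varepsilon/\Delta\le\ell\le L/n^\alpha$ and $K=\lceil3\ell\Delta/\varepsilon\rceil$, then a point chosen uniformly from $\widetilde w_1,\dots,\widetilde w_K$ is $\varepsilon$-accurate, and the complexity is $O(n^{1-\alpha/2}\sqrt{L\ell}\,\Delta/\varepsilon)$.*

**Proof.** See Appendix B.2. □

In this range, Theorem 3 removes the logarithmic factors from the bounds of Allen-Zhu (2018b) and Lan and Yang (2019). Its orders are those of the lower bounds that Zhou and Gu (2019) proved for linear-span methods and small $\varepsilon$.

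Table 1 compares the convex results. The entries for earlier methods follow Zhou et al. (2022).

**Table 1.** Complexity under Assumption 1 with $\psi=0$, where $H=L\Delta/\varepsilon\ge2^{14}$.

| Algorithm | Complexity |
|---|---|
| Loopless SARAH (Li et al., 2020) | $O(n+\sqrt nH)$ |
| OGM-G (Kim & Fessler, 2021) | $O(n\sqrt H)$ |
| Regularized Katyusha (Allen-Zhu, 2018a) | $O((n+\sqrt{nH})\log H)$ |
| R-Acc-SVRG-G (Zhou et al., 2022) | $O((n\log H+\sqrt{nH})\log H)$ |
| SARAH-G (Corollary 1) | $O(n+\sqrt{nH})$ |
| Lower bound (Theorem 4) | $\Omega(n+\sqrt{nH})$ |

## 6. Optimality results

In this section $\psi=0$ and $x_0=0$. A *component query* returns $(f_i(w),\nabla f_i(w))$, and a *full query* returns $(F(w),\nabla F(w))$. An algorithm chooses its queries and its output as arbitrary measurable functions of a random seed and the previous replies. It may know all the class parameters, and its budgets hold on every run. The dimension is unrestricted.

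**Lemma 3.** *Fix Assumption 1 or 2. Let $0<\mu\le L/4$, and let $p=r/n$ with $r\in[n]$. Consider an algorithm that makes at most $M\ge0$ full queries and $N\ge0$ component queries. There is an instance that satisfies the assumption, has $\mu$-strongly convex components and has $F(0)-\inf F\le\Delta$, on which the output $\hat w$ obeys*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{\mu\Delta}{64}\left(1+\sqrt{\frac{\mu}{Lp^\alpha}}\right)^{-16K},\qquad K=M+\lfloor8pN\rfloor.$$

**Proof.** See Appendix C.1. □

**Theorem 4.** *Let $n\ge1$, $0\le\mu\le L/4$ and $0<\varepsilon\le2^{-14}L\Delta$. Fix Assumption 1 or 2, and consider the instances in which $F$ is $\mu$-strongly convex (convex if $\mu=0$) and the initial gap is at most $\Delta$. The least number of component queries with which a randomized algorithm can guarantee an $\varepsilon$-accurate output is*

$$\Theta\big(n+n\Gamma(\mu)\big).$$

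**Proof.** See Appendix C.2. □

SARAH-G remains optimal when full gradients are counted separately.

**Theorem 5.** *Let $n\ge1$, $M\ge1$ and $N\ge0$. Fix Assumption 1 or 2, and consider the instances with initial gap at most $\Delta$. Over randomized algorithms with $M$ full queries and $N$ component queries, the minimax value of $\mathbb E\|\nabla F(\hat w)\|^2$ is*

$$\Theta\!\left(\frac{L\Delta}{(M+N)^{\alpha}\,(M+N/n)^{2-\alpha}}\right),$$

*and SARAH-G attains this order.*

**Proof.** See Appendix C.3. □

## 7. Conclusion

A recursive gradient method with momentum attains the optimal complexity for making the gradient of a smooth convex finite sum small. The guarantee holds at the last iterate, for every inner loop length and every number of outer loops. Restarts give the optimal strongly convex complexity in the range of Theorem 4.

The results have three limitations. The constants are large, and we make no claim about practical speed. The method needs $L$ and a horizon fixed in advance. Finally, the hard instances for Assumption 2 are $L$-smooth only in mean square, so we do not claim that the $n^{3/4}$ bound is optimal for the smaller class of individually $L$-smooth nonconvex components.

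## Appendix A. Proofs for SARAH-G

All random variables in this appendix take finitely many values, so all expectations are finite.

### A.1. Proof of Lemma 1

For $1\le l\le S-1$, put $c_l=A_l-A_{l-1}>0$. Since $\beta_{l-1}=A_{l-1}/A_l$ and $u_0=0$, we have $A_su_s=\sum_{l=1}^sc_lg_l$ for $s\le S-1$. Also $A_s=A_0+\sum_{l=1}^sc_l$. Exchanging the order of summation gives

$$\sum_{s=0}^{S-1}A_sQ_s=A_0[P(x_0)-P(x_S)]+\sum_{l=1}^{S-1}c_l\big[P(x_l)+\langle g_l,x_S-x_l\rangle-P(x_S)\big].$$

Each bracket in the last sum is nonpositive because $g_l\in\partial P(x_l)$. □

### A.2. Proof of Lemma 2

Let $\lambda_t=\eta t/64$, so that $\lambda_{128}=2\eta$ and $\lambda_T=\lambda$. Define

$$h_t=\frac{w_t-y}{\lambda_t},\qquad e_t=G_t-\nabla F(w_t),\qquad r_t=\nabla F(w_t)+q_t-u+h_t,\qquad\hat r_t=r_t+e_t.$$

We track the potential $Z_t=\|\hat r_t\|^2+\|e_t\|^2$, which satisfies $\|r_t\|^2\le2Z_t$. Let

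$$\bar w=\arg\min_v\Big\{P(v)-\langle u,v\rangle+\frac{\|v-y\|^2}{2\lambda}\Big\},\qquad\pi_t=\frac{\|\bar w-y\|}{\lambda_t},\qquad B_t=\|r_t\|+\pi_t.$$

Put $V_*=V(x,\bar w)$ under Assumption 1, and $V_*=0$ under Assumption 2. The quantities $\bar w$, $\pi_t$ and $V_*$ are deterministic.

**Step 1: comparison with $\bar w$.** There is $\bar q\in\partial\psi(\bar w)$ with $\nabla F(\bar w)+\bar q-u=-(\bar w-y)/\lambda$. Put

$$v=w_t-\bar w,\qquad\omega=1-\lambda_t/\lambda\in[0,1],\qquad c=\tfrac12\big[\lambda_tr_t-\omega(\bar w-y)\big].$$

Then $\lambda_t[\nabla F(w_t)+q_t-\nabla F(\bar w)-\bar q]=2c-v$. Monotonicity of $\nabla F$ and $\partial\psi$ gives

$$0\le\lambda_t\langle\nabla F(w_t)-\nabla F(\bar w),v\rangle\le\langle2c-v,v\rangle=\|c\|^2-\|v-c\|^2.\tag{A.1}$$

Hence $\|v-c\|\le\|c\|\le\lambda_tB_t/2$. It follows that

$$\|w_t-y\|\le\|c\|+\|c+\bar w-y\|\le\lambda_t\|r_t\|+\Big(\frac\omega2+1-\frac\omega2\Big)\|\bar w-y\|,$$

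that is, $\|h_t\|\le B_t$.

Under Assumption 1, (2) and (A.1) give $V(w_t,\bar w)\le L\lambda_tB_t^2/4$, so $V(a,w_t)\le2V_*+L\lambda_tB_t^2/2$. Under Assumption 2, $V(a,w_t)\le L^2\lambda_t^2\|h_t\|^2\le L^2\lambda_t^2B_t^2$. By (4), both cases yield

$$V(a,w_t)\le2V_*+\frac t{4096}B_t^2.\tag{A.2}$$

At $t=T$ we have $c=\lambda r_T/2$. Thus (A.1) also gives

$$\|w_T-\bar w\|\le\lambda\|r_T\|,\qquad\text{and under Assumption 1,}\quad V(w_T,\bar w)\le\tfrac14L\lambda\|r_T\|^2.\tag{A.3}$$

**Step 2: one inner iteration.** Fix $128\le t<T$, and let $\mathbb E_t$ be the expectation over the index $i$ drawn at step $t$. The point $w_{t+1}$ does not depend on this index. Put $\theta=1/(t+1)$, so that $1/T\le\theta<1/128$. Let

$$d=\frac{w_t-w_{t+1}}\eta=\hat r_t+q_{t+1}-q_t.$$

Monotonicity of $\partial\psi$ gives $\langle q_{t+1}-q_t,d\rangle\le0$, and hence $\|d\|\le\|\hat r_t\|$. Define

$$\delta=\nabla f_i(w_{t+1})-\nabla f_i(w_t),\qquad\bar\delta=\mathbb E_t\delta,\qquad\xi=\nabla f_i(w_t)-\nabla f_i(a)-\nabla F(w_t)+\nabla F(a).$$

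Then $\mathbb E_t\xi=0$ and $\mathbb E_t\|\xi\|^2\le V(a,w_t)$. The updates give

$$G_{t+1}-G_t=\delta+2\theta(\xi-e_t),\qquad h_{t+1}-h_t=-\theta(h_t+64d).$$

With $b=h_t+2e_t$ and $\nu=(1-64\theta)d-\theta b$, we obtain

$$\hat r_{t+1}=\nu+\delta+2\theta\xi,\qquad e_{t+1}=(1-2\theta)e_t+\delta+2\theta\xi-\bar\delta.$$

Therefore

$$\mathbb E_tZ_{t+1}=\|\nu\|^2+2\langle\nu,\bar\delta\rangle-\|\bar\delta\|^2+(1-2\theta)^2\|e_t\|^2+2\,\mathbb E_t\|\delta+2\theta\xi\|^2.\tag{A.4}$$

By convexity of the squared norm and Young's inequality,

$$\begin{aligned}
\|\nu\|^2&\le(1-64\theta)\|d\|^2+\tfrac\theta{64}\|b\|^2,\\
-2\theta\langle b,\bar\delta\rangle-\|\bar\delta\|^2&\le\theta^2\|b\|^2\le\tfrac\theta{128}\|b\|^2,\\
2\,\mathbb E_t\|\delta+2\theta\xi\|^2&\le4V(w_{t+1},w_t)+16\theta^2V(a,w_t).
\end{aligned}$$

We also have

$$2(1-64\theta)\langle d,\bar\delta\rangle+4V(w_{t+1},w_t)\le4\theta\|d\|^2.$$

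Indeed, $2(1-64\theta)\ge1$. Under Assumption 1, (2) and (4) give $\langle d,\bar\delta\rangle\le-32V(w_{t+1},w_t)$, so the left side is nonpositive. Under Assumption 2, $\langle d,\bar\delta\rangle\le0$ and $V(w_{t+1},w_t)\le L^2\eta^2\|d\|^2\le\theta\|d\|^2$.

Substituting these bounds and (A.2) into (A.4) gives

$$\mathbb E_tZ_{t+1}\le(1-60\theta)\|\hat r_t\|^2+(1-2\theta)^2\|e_t\|^2+\frac{3\theta}{128}\|b\|^2+\frac\theta{256}B_t^2+32\theta^2V_*.$$

The first two terms sum to at most $(1-4\theta+\theta/32)Z_t$. Next, $B_t^2\le4Z_t+2\pi_t^2$. Since $\|h_t\|\le B_t$, we also have $\|b\|\le\|\hat r_t\|+3\|e_t\|+\pi_t$, so $\|b\|^2\le20Z_t+2\pi_t^2$.

The total coefficient of $Z_t$ is thus at most $1-4\theta+33\theta/64$, and that of $\pi_t^2$ is at most $7\theta/128$. Hence

$$\mathbb E_tZ_{t+1}\le(1-3\theta)Z_t+\frac\theta{15}\pi_t^2+32\theta^2V_*.\tag{A.5}$$

**Step 3: induction.** We claim that

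$$15\,\mathbb EZ_t\le\pi_t^2+\frac{4096}tV_*\qquad(128\le t\le T).\tag{A.6}$$

The initialization gives $\hat r_{128}=0$, so $Z_{128}=\|e_{128}\|^2=\|r_{128}\|^2$. By Jensen's inequality and (A.2),

$$Z_{128}\le V(a,w_{128})\le2V_*+\tfrac1{16}(Z_{128}+\pi_{128}^2).$$

This is (A.6) at $t=128$. If (A.6) holds at $t$, then (A.5) gives

$$15\,\mathbb EZ_{t+1}\le(1-2\theta)\pi_t^2+\Big[\frac{4096(1-3\theta)}t+480\theta^2\Big]V_*.$$

We have $\pi_{t+1}=(1-\theta)\pi_t$ and $(1-3\theta)/t\le\theta(1-2\theta)$. The right side is therefore at most $\pi_{t+1}^2+4096\,\theta V_*$, which proves the claim.

**Step 4: elimination of $\bar w$.** By (A.3), on every sample path $\pi_T^2\le2\|h_T\|^2+2\|r_T\|^2$. Under Assumption 1, (2) and (A.3) give

$$V_*\le4LD(x,w_T)+\tfrac12L\lambda\|r_T\|^2,\qquad\frac{4096L\lambda}T=64L\eta\le2.$$

Thus $4096V_*/T\le8D(x,w_T)/\lambda+\|r_T\|^2$. This inequality also holds under Assumption 2, where $V_*=0$.

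Take expectations in these pathwise bounds and combine them with (A.6) and $\|r_T\|^2\le2Z_T$. This gives

$$9\,\mathbb E\|r_T\|^2\le4\,\mathbb E\|h_T\|^2+\frac{16}\lambda\,\mathbb ED(x,w_T).$$

In particular, $\mathbb E\|r_T\|^2\le\frac12\mathbb E\|h_T\|^2+\frac2\lambda\mathbb ED(x,w_T)$. Finally, $g=r_T-h_T$ and $y-w_T=-\lambda h_T$, so

$$\langle g,y-w_T\rangle-\frac\lambda2\|g\|^2=\frac\lambda2\big(\|h_T\|^2-\|r_T\|^2\big).$$

Taking expectations proves the lemma. □

### A.3. Proof of Theorem 1

Fix $s$, and write $j=S-s$ and $g=g_{s+1}-u_s$. Convexity of $\psi$ and the definition of $y_s$ give

$$\begin{aligned}
Q_s&\ge D(x_s,x_{s+1})+\langle g,x_s-x_{s+1}\rangle\\
&=D(x_s,x_{s+1})+\langle g,y_s-x_{s+1}\rangle+\frac{\lambda j}2\langle g,u_s\rangle.
\end{aligned}$$

Applying Lemma 2 conditionally on the earlier loops yields

$$\mathbb EQ_s\ge\frac\lambda2\,\mathbb E\big[\|g\|^2+j\langle g,u_s\rangle\big].$$

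Since $u_{s+1}=u_s+2g/(j+1)$,

$$\|u_{s+1}\|^2-\|u_s\|^2=\frac{4\langle g,u_s\rangle}{j+1}+\frac{4\|g\|^2}{(j+1)^2}\le4A_s\big[\|g\|^2+j\langle g,u_s\rangle\big].$$

Hence $\mathbb E[\|u_{s+1}\|^2-\|u_s\|^2]\le(8/\lambda)A_s\mathbb EQ_s$. Sum over $s$ and apply Lemma 1. Because $u_0=0$ and $\beta_{S-1}=0$, we obtain

$$\mathbb E\|g_S\|^2=\mathbb E\|u_S\|^2\le\frac{8\,\mathbb E[P(x_0)-P(x_S)]}{\lambda S(S+1)}.$$

The first claim follows from $\mathcal G(x_S)\le\|g_S\|$ and $\lambda=\eta(m+128)/64$. The expected decrease is therefore nonnegative, and substituting the step sizes from (4) gives (5). □

### A.4. Proof of Corollary 2

Write the sample average as $\nabla F(x_0)+\zeta$, so that $\mathbb E\|\zeta\|^2=\sigma_0^2/m$. Given $\zeta$, the run is an exact run on the components $f_i+\langle\zeta,\cdot\rangle$, because the linear terms cancel in gradient differences. These components satisfy Assumption 1 and have the same divergence $D$.

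Let $(x_1,q)$ be the output of the inner loop, and put $g_1=\nabla F(x_1)+q$ and $v=x_1-x_0$. Lemma 2 with $x=y=x_0$ and $u=0$, together with convexity of $\psi$, gives

$$\begin{aligned}
\frac\lambda2\mathbb E\|g_1+\zeta\|^2+\frac1{4\lambda}\mathbb E\|v\|^2&\le\mathbb E[P(x_0)-P(x_1)-\langle\zeta,v\rangle]\\
&\le\Delta+\lambda\mathbb E\|\zeta\|^2+\frac1{4\lambda}\mathbb E\|v\|^2.
\end{aligned}$$

Since $\|g_1\|^2\le2\|g_1+\zeta\|^2+2\|\zeta\|^2$, we get $\mathbb E\|g_1\|^2\le4\Delta/\lambda+6\sigma_0^2/m$. Finally, $\lambda\ge m/(2^{11}L)$. □

## Appendix B. Proofs for R-SARAH-G

### B.1. Proof of Theorem 2

By (5) and the choice of $S$,

$$\mathbb E[\mathcal G(\widetilde w_{k+1})^2]\le\frac{\mu\,\mathbb E[P(\widetilde w_k)-\inf P]}{(2+2\vartheta)^2}.$$

For $k=0$ the numerator is at most $\mu\Delta$. For $k\ge1$ it is at most $\mathbb E[\mathcal G(\widetilde w_k)^2]$ by (3). This proves the rate.

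Put $X=\sqrt{\mu\Delta/\varepsilon}$. If $X\ge1$, take $K=\lceil\log(1+X)/\log(2+2\vartheta)\rceil$. The complexity is $O(n(1+1/\vartheta)K)$. Since $\log(1+\vartheta)\le\vartheta$,

$$\frac1\vartheta\le\frac{\Gamma(\mu)}{\log2},\qquad\frac{1+1/\vartheta}{\log(2+2\vartheta)}\le\frac{1+1/\log2}{\log(1+\vartheta)}.$$

Hence $(1+1/\vartheta)K=O(1+\Gamma(\mu))$.

If $X<1$, then $X\le\log(1+X)/\log2$. Thus $\Gamma(0)=X/\vartheta\le\Gamma(\mu)/\log2$, and Corollary 1 gives the claim. □

### B.2. Proof of Theorem 3

The components used in round $k$ differ from $f_i+\frac\ell2\|\cdot\|^2$ by a common affine function, so they satisfy the same assumption. Let $v=\widetilde w_{k+1}-\widetilde w_k$, and let $g$ be the least-norm subgradient of the regularized objective at $\widetilde w_{k+1}$. By (5),

$$\mathbb E\|g\|^2\le\ell\,\mathbb E\Big[P(\widetilde w_k)-P(\widetilde w_{k+1})-\frac\ell2\|v\|^2\Big].$$

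The vector $g-\ell v$ belongs to $\nabla F(\widetilde w_{k+1})+\partial\psi(\widetilde w_{k+1})$, and $\|g-\ell v\|^2\le3\|g\|^2+\frac32\ell^2\|v\|^2$. Therefore

$$\mathbb E[\mathcal G(\widetilde w_{k+1})^2]\le3\ell\,\mathbb E[P(\widetilde w_k)-P(\widetilde w_{k+1})].$$

Summing over $k$ proves the first claim. In the stated range, $K=O(\ell\Delta/\varepsilon)$ and $S=O(\sqrt{L/(n^\alpha\ell)})$, and the complexity is $O(nSK)$. □

## Appendix C. Proofs of the optimality results

### C.1. Proof of Lemma 3

Replacing each $f_i$ by $c^2f_i(\cdot/c)$ preserves smoothness and strong convexity. It multiplies gaps and squared gradient norms by $c^2$. It therefore suffices to prove the lemma for one value of $\Delta$.

**Step 1: the instance.** Put $\mu_0=3\mu/2$ and $W=L/(8p^{1-\alpha})$. Let $\rho\in(0,1)$ solve

$$pW(1-\rho)^2=\mu_0\rho.\tag{C.1}$$

Set $A=(1-\rho^2)^{-1/2}\ge1$ and $\Delta=4\mu A^2$. Choose an integer $J>\max\{K,M+N+1\}$ large enough, and then $\gamma>0$ small enough, that

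$$\sum_{j=K+1}^J\rho^{2(j-1)}\ge\frac9{16}\rho^{2K}A^2,\qquad\frac{pW}\mu\big(\rho^{J-1}+4\gamma\sqrt J\big)\le\frac{\rho^K}8,\qquad\gamma\sqrt J\le\frac{\rho^K}8.\tag{C.2}$$

Let $\phi$ be an even $C^2$ function that vanishes on $[-\gamma,\gamma]$, with $0\le\phi''\le1$ everywhere and $\phi''=1$ outside $[-2\gamma,2\gamma]$. Then $|\phi'(t)-t|\le2\gamma$ for all $t$.

Draw a uniformly random orthonormal family $v_1,\dots,v_J$ in $\mathbb R^d$. Independently, draw independent uniform $r$-subsets $I_1,\dots,I_J$ of $[n]$. Define

$$H_i(w)=W\sum_{j=2}^J\mathbf 1_{i\in I_j}\,\phi(\langle v_{j-1}-v_j,w\rangle),$$

$$f_i(w)=\frac{\mu_0}2\|w\|^2-\frac{\mu_0\mathbf 1_{i\in I_1}}{p(1-\rho)}\langle v_1,w\rangle+\chi(w)H_i(w).$$

The cutoff is $\chi(w)=\chi_0(\tau\log(\|w\|/(2A)))$, with $\chi(0)=1$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. The number $\tau\in(0,1]$ is chosen in Step 2. Thus $\chi=1$ for $\|w\|\le2A$, and $\chi=0$ for $\|w\|\ge R:=2Ae^{1/\tau}$.

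We call the linear term *link 1*, and the $j$th summand of $\chi H_i$ *link $j$*.

**Step 2: the assumptions hold.** The matrix with columns $v_{j-1}-v_j$ has operator norm at most 2. Hence $0\preceq\nabla^2H_i\preceq4WI$, $\|\nabla H_i(w)\|\le4W\|w\|$ and $0\le H_i(w)\le2W\|w\|^2$.

For an absolute constant $C$, we have $\|\nabla\chi(w)\|\le C\tau/\|w\|$ and $\|\nabla^2\chi(w)\|\le C\tau/\|w\|^2$. The product rule gives

$$\|\nabla^2(\chi H_i)-\chi\nabla^2H_i\|\le10C\tau W.$$

Choose $\tau$, independently of $d$, so that the right side is at most $\mu/2$. Then

$$\nabla^2f_i=\chi\nabla^2H_i+E_i,\qquad\mu I\preceq E_i\preceq2\mu I\preceq\tfrac L2I.$$

Each $f_i$ is therefore $\mu$-strongly convex. If $\alpha=1$, then $4W=L/2$ and Assumption 1 holds. If $\alpha=1/2$, then for all $w,z$,

$$\frac1n\sum_i\|\nabla^2H_i(w)z\|^2\le4W^2p\sum_{j=2}^J\langle v_{j-1}-v_j,z\rangle^2\le16W^2p\|z\|^2=\frac{L^2}4\|z\|^2.$$

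Minkowski's inequality gives $\frac1n\sum_i\|\nabla^2f_i(w)z\|^2\le L^2\|z\|^2$. Integrating along a segment yields Assumption 2.

**Step 3: the minimizer.** On the ball $\|w\|\le2A$,

$$F(w)=\frac{\mu_0}2\|w\|^2-\frac{\mu_0}{1-\rho}\langle v_1,w\rangle+pW\sum_{j=2}^J\phi(\langle v_{j-1}-v_j,w\rangle).$$

Let $w^\circ=\sum_{j=1}^J\rho^{j-1}v_j$, so that $\|w^\circ\|\le A$. If $\phi'(t)$ were equal to $t$, then (C.1) would give $\nabla F(w^\circ)=-pW(1-\rho)\rho^{J-1}v_J$. The true $\phi'$ changes this vector by at most $4pW\gamma\sqrt J$ in norm.

By (C.2) and strong convexity, the minimizer $w_*$ satisfies

$$\|w_*-w^\circ\|\le\rho^K/8,\qquad\|w_*\|\le2A.\tag{C.3}$$

Convexity and $1/(1-\rho)\le2A^2$ then give

$$F(0)-F(w_*)\le\frac{\mu_0}{1-\rho}\langle v_1,w_*\rangle\le3\mu A^2\cdot\frac98\le\Delta.$$

**Step 4: an auxiliary run.** Run the algorithm against the following oracle, which keeps a counter $k$ starting at 0. The counter increases by one at each full query, and at each component query with $i\in I_{k+1}$. We call the latter event a *hit*. After updating the counter, the oracle replies using the functions with all links of index greater than $k$ removed.

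Condition on the seed, all the vectors $v_j$, the history, and the sets $I_1,\dots,I_k$. The set $I_{k+1}$ is then uniform among the $r$-subsets that avoid the indices already tried at the current counter value. If at most $n/2$ indices have been tried, the next component query is a hit with probability at most $2p$. The expected number of such hits is at most $2pN$.

Any other hit is preceded by more than $n/2$ misses at its own counter value. There are at most $2N/n\le2pN$ of these. The expected total number of hits is thus at most $4pN$. By Markov's inequality, the final counter is at most $K$ with probability at least $1/2$.

Let $w'$ be the projection of the output onto the ball $\|w\|\le2A$. Consider the following event $\mathcal E$: each query point of norm at most $R$, and also $w'$, satisfies $|\langle v_j,\cdot\rangle|\le\gamma/2$ for all $j$ greater than the counter at the time the point is chosen.

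At any fixed time, the event that the counter equals $k$, and the point chosen on that event, are determined by the seed, the sets $I_j$, and $v_1,\dots,v_k$. Given these, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Chebyshev's inequality and a union bound give

$$\Pr(\mathcal E^c)\le\frac{4(M+N+1)JR^2}{\gamma^2(d-J)}.$$

Choose $d$ so that this is at most $1/4$.

On $\mathcal E$, consider a query made at counter value $k$. Every link $j\ge k+2$ has zero value and zero gradient at the query point, by the flatness of $\phi$ or by the cutoff. Link $k+1$ is either absent from the queried component or included in the reply. Hence the auxiliary run coincides with the true run on $\mathcal E$.

**Step 5: the error.** With probability at least $1/4$, the event $\mathcal E$ holds and the final counter is at most $K$. Project onto the span of $v_{K+1},\dots,v_J$ and use (C.2) and (C.3). This gives

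$$\|\hat w-w_*\|\ge\|w'-w_*\|\ge\frac34\rho^KA-\frac{\gamma\sqrt J}2-\frac{\rho^K}8\ge\frac12\rho^KA.$$

Since $\|\nabla F(\hat w)\|\ge\mu\|\hat w-w_*\|$, averaging over the instance and the seed yields

$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{\mu^2A^2\rho^{2K}}{16}=\frac{\mu\Delta}{64}\rho^{2K}.$$

Some fixed instance therefore satisfies the same bound.

Finally, let $\vartheta=\sqrt{\mu/(Lp^\alpha)}$. Equation (C.1) reads $\rho^{-1/2}-\rho^{1/2}=\sqrt{12}\,\vartheta$. Thus $\rho^{-1/2}\le1+4\vartheta\le(1+\vartheta)^4$, and $\rho^{2K}\ge(1+\vartheta)^{-16K}$. □

### C.2. Proof of Theorem 4

The upper bound is given by Corollary 1 and Theorem 2.

Suppose that $N$ component queries suffice. We apply Lemma 3 with $M=0$, $p=1/n$, and a positive modulus $\mu'\in[\mu,L/4]$. Its instances belong to the class under consideration.

First take $\mu'=L/4$. If $N<n/8$, then $K=0$ and the error is at least $L\Delta/256>\varepsilon$. Hence $N\ge n/8$.

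Next take $\mu'=\max\{\mu,2^{12}\varepsilon/\Delta\}\le L/4$. Put $X=\sqrt{\mu'\Delta/\varepsilon}\ge64$ and $\vartheta=\sqrt{n^\alpha\mu'/L}$. Lemma 3 gives

$$(1+\vartheta)^{128N/n}\ge X^2/64\ge\sqrt{1+X},$$

so $N\ge n\Gamma(\mu')/256$. This finishes the proof if $\mu'=\mu$.

Otherwise $X=64$, and

$$\Gamma(\mu')\ge\frac{\log65}\vartheta=\frac{\log65}{64}\,\Gamma(0).$$

The inequality $1+cz\le(1+z)^{\max\{1,c\}}$ for $c,z\ge0$ shows that $\Gamma(\mu)\le\max\{1,\Gamma(0)\}$. Together with $N\ge n/8$, this gives $N=\Omega(n+n\Gamma(\mu))$. □

### C.3. Proof of Theorem 5

Put $\bar M=M+N/n$ and $b=(M+N)/\bar M\in[1,n]$. The claimed order is $L\Delta/(b^\alpha\bar M^2)$.

For the lower bound, take $r=\lceil n/b\rceil$, so that $1/b\le p\le2/b$. Since $N/b\le\bar M$, we have $K\le17\bar M$. Apply Lemma 3 with $\mu=Lp^\alpha/(272\bar M)^2$. Then $16K\sqrt{\mu/(Lp^\alpha)}\le1$, so the error is at least

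$$\frac{\mu\Delta}{64e}=\Omega\!\left(\frac{L\Delta}{b^\alpha\bar M^2}\right).$$

For the upper bound, spend at most $N/2$ component queries on additional full gradients. This provides

$$M'=M+\lfloor N/(2n)\rfloor\ge\max\{M,N/(2n)\}\ge\bar M/3$$

full gradients, where we used $M\ge1$. Run SARAH-G with $S=\lceil M'/2\rceil$ and $m=\lfloor N/(6S)\rfloor$. The run respects both budgets, because $2S-1\le M'$ and $3mS\le N/2$.

Moreover, $\bar M/6\le S\le\bar M$ and $m+128\ge1+N/(6\bar M)\ge b/6$. Inequality (5) now gives the error $O(L\Delta/(b^\alpha\bar M^2))$. □
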